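# Sharp universal inflation factors for Posterior Bootstrap risk bounds, with applications to irregular misspecified models

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior Bootstrap is known to give valid frequentist inference in smooth, identifiable misspecified models. We show that its risk bounds and likelihood regions remain valid without smoothness or identifiability, once they are inflated by universal factors, and we find the best factors. We assume independent observations, a bounded prior density, and envelope and bracketing conditions on the log likelihood ratios. The latter enter through an additive remainder and a tail term, which vanishes for bounded ratios. Up to these terms, the level $1-\alpha$ upper credible limits for excess risk, multiplied by $2+\sqrt2+\epsilon$, hold simultaneously over the parameter space except with probability $C_\epsilon\alpha^{1-\epsilon}$. With any factor below $2+\sqrt2$ they can fail with probability tending to one. For bootstrap likelihood ratio regions the critical factor is $1+\sqrt2$, and for every larger factor we determine the worst-case exponent of $\alpha$. In models with a Gaussian local limit we obtain explicit asymptotic confidence levels.

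## 1 Introduction

### 1.1 Uncertainty quantification in misspecified models

Weighted Likelihood Bootstrap (Newton and Raftery, 1994) samples by maximizing a log likelihood whose terms carry independent exponential weights. Posterior Bootstrap, in the penalized form studied by Pompe (2021), adds a multiple of a log prior. A main argument for these methods is that their credible sets are asymptotic confidence sets even when the model is wrong (Lyddon et al., 2019; Pompe, 2021).

That argument uses a unique pseudo-true parameter, three derivatives and nonsingular information matrices. Under misspecification these conditions are hard to defend, because they depend on the unknown distribution of the data. The best approximation to the truth may lie on a boundary or at a singularity, or it may nearly tie with a distant competitor. In such cases the bootstrap can be inconsistent (Andrews, 2000; Abrevaya and Huang, 2005).

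We ask by how much Posterior Bootstrap can understate uncertainty when regularity fails. On the scale of the log likelihood, the answer is a universal constant. Our results assume independent data and the envelope and bracketing conditions of Section 2.2. They hold up to an additive remainder, of order $d\log n$ at a fixed level for typical $d$-dimensional models with bounded log likelihood ratios.

1. Credible limits for excess risk become simultaneous confidence limits after multiplication by any factor above $2+\sqrt2$. The error probability is $O(\alpha^{1-\epsilon})$ (Corollary 1).
2. The bootstrap likelihood ratio region, inflated by $K>1+\sqrt2$, misses the maximizer of the expected objective with probability $O(\alpha^{\kappa^2-\epsilon})$, where $\kappa=(K-1-\sqrt2)/(K+1)$. A studentized region covers the pseudo-true parameter with error $O(\alpha^{1-\epsilon})$ under any bounded positive prior (Corollary 2).
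3. Both factors and the exponent $\kappa^2$ are optimal. No constant factor repairs the likelihood regions of a Bayesian posterior or of a fixed power posterior (Theorem 3).

None of these statements needs a limit distribution, a rate of convergence, a margin condition or any control of bias.

### 1.2 Earlier work

The closest result is that of Spokoiny and Zhilova (2015). They justify the multiplier bootstrap for the likelihood ratio in finite samples and under misspecification, using a local quadratic expansion with $d^3/n$ small. Chen et al. (2018) calibrate likelihood regions by posterior draws without point identification, under a quadratic expansion and an information equality. Modified bootstraps exist for particular irregularities, for example cube root asymptotics (Cattaneo et al., 2020) and parameters unidentified under a null hypothesis (Tuvaandorj, 2026).

Two other approaches avoid regularity by using different statistics. Local Rademacher complexities give data-dependent risk bounds for bounded losses (Bartlett et al., 2005; Koltchinskii, 2006). They need no entropy remainder, but they require a fixed-point computation and their constants are not sharp. Sample splitting gives confidence sets for risk minimizers under weak conditions (Park et al., 2023; Takatsu and Kuchibhotla, 2025).

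Precise resampling bounds are also known for histograms (Arlot, 2009) and for suprema of centred processes (Arlot et al., 2010; Maillard and Saumard, 2026). To our knowledge, the worst-case calibration of the reweighted maximum likelihood itself has not been determined before.

### 1.3 The origin of the constants

The following calculation is only motivation. Suppose that the log likelihood ratios against the best parameter form a Gaussian vector $\mu+\xi$, where $\xi$ is centred and $\max_k\mu_k=0$. The likelihood ratio statistic is $F(\xi)=\max_k(\mu_k+\xi_k)$. Reweighting adds an independent copy $\xi'$ of $\xi$. Since $F$ is convex and $F(0)=0$,
$$E\,F(\xi+\xi')=E\,F(\sqrt2\,\xi)\ge\sqrt2\,E\,F(\xi).$$
Refitting therefore gains, on average, at least a fraction $\sqrt2-1=1/(1+\sqrt2)$ of the original overfit. The difficulty is to prove this for the observed dataset, without Gaussianity, and with an error probability that matches the credible level.

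## 2 Risk bounds and likelihood regions via Posterior Bootstrap

### 2.1 Methodology

Let $\ell(x,\theta)=\log f(x|\theta)$ for $\theta$ in an arbitrary set $\Theta$. For a prior density $\pi$ and a constant $w_0\ge0$, put
$$L_w(\theta)=\sum_{i=1}^n w_i\ell(x_i,\theta)+w_0\log\pi(\theta),\qquad w_1,\dots,w_n\sim\mathrm{Exp}(1).$$
The weights are independent of each other and of the data. Let $L$ be the same function with unit weights. We write $\hat\theta$ for a maximizer of $L$, assumed to exist wherever it appears.

With $\mathrm{pr}_w$ denoting probability given the data, define
$$D(\theta)=\sup_{\theta'}L_w(\theta')-L_w(\theta),\qquad q_\alpha(\theta)=\inf\{q:\mathrm{pr}_w(D(\theta)>q)\le\alpha\}.$$
The normalized weights are a Bayesian bootstrap draw of the data distribution (Rubin, 1981). For $w_0=0$, the ratio $D(\theta)/\sum_iw_i$ is the excess Kullback–Leibler risk of $\theta$ under that draw. We therefore call $q_\alpha(\theta)$ an upper credible limit for the excess risk, on the scale of $n$ observations. It needs no optimization beyond that of Posterior Bootstrap.

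> **Algorithm 1** (Credible limits for excess risk).
> 1. For $j=1,\dots,N$, draw weights $w^{(j)}$ and compute a maximizer $\tilde\theta^{(j)}$ of $L_{w^{(j)}}$.
> 2. For any $\theta$ of interest, return the $1-\alpha$ quantile of the values $L_{w^{(j)}}(\tilde\theta^{(j)})-L_{w^{(j)}}(\theta)$.

We analyse the exact quantile $q_\alpha$, which corresponds to $N\to\infty$.

### 2.2 Finite-sample results for Algorithm 1

Fix a nonrandom $\theta_0\in\Theta$, write $h_\theta=\ell(\cdot,\theta)-\ell(\cdot,\theta_0)$, and let
$$\Delta(\theta)=L(\theta)-L(\theta_0),\qquad r(\theta)=-E\,\Delta(\theta),\qquad Z(\theta)=\Delta(\theta)+r(\theta),\qquad s(\theta)^2=\sum_{i=1}^nh_\theta(x_i)^2.$$
Thus $Z(\theta)$ is the amount by which the data overstate the fit of $\theta$ relative to $\theta_0$. It does not involve the prior.

A pseudo-true parameter $\theta^*$ is any maximizer of $\sum_iE\,h_\theta(x_i)$. For identically distributed data, $\theta_0=\theta^*$ and $w_0=0$, the quantity $r(\theta)$ is $n$ times the excess Kullback–Leibler risk. In general it also contains the term $w_0\log\{\pi(\theta_0)/\pi(\theta)\}$.

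**Assumption 1** (Data and prior). The observations $x_1,\dots,x_n$ are independent, and $\pi$ is positive and bounded on $\Theta$.

**Assumption 2** (Envelope and bracketing). For some $H\ge1$, the set $\Theta$ is partitioned into at most $e^H$ cells $\Theta_j$. There are numbers $b_j>0$ and nonnegative integrable functions $G$ and $e_j$ such that, for all $\theta,\theta'\in\Theta_j$,
$$|h_\theta|\le b_jG,\qquad |h_\theta-h_{\theta'}|\le e_j,\qquad \sum_{i=1}^nE\,e_j(x_i)\le b_jH.$$

Put $b(\theta)=b_j$ on $\Theta_j$, and
$$z=\{2\log(1/\alpha)\}^{1/2},\qquad \rho_\alpha(\theta)=b(\theta)\{H+\log(1/\alpha)\},\qquad \tau=\sum_{i=1}^nE\big[G(x_i)1\{G(x_i)>1\}\big].$$
For bounded log likelihood ratios we take $G=1$, so that $\tau=0$. Below, $C_\epsilon$ depends on $\epsilon$ only, and $C_{K,\epsilon}$ on $K$ and $\epsilon$ only. Events that are not measurable are understood to contain a measurable event of the stated probability.

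**Theorem 1.** *Under Assumptions 1 and 2, for all $\alpha,\epsilon\in(0,1)$, with probability at least $1-C_\epsilon\alpha^{1-\epsilon}-\tau$,*
$$Z(\theta)\le(1+\sqrt2+\epsilon)\,q_\alpha(\theta)+z\,s(\theta)+C_\epsilon\rho_\alpha(\theta)\qquad\text{for all }\theta\in\Theta.\tag{1}$$

The term $z\,s(\theta)$ is the Gaussian allowance for comparing two fixed parameters, as in the test of Vuong (1989). By Theorem 1, a multiple of $q_\alpha(\theta)$ pays for choosing $\theta$ from the data by any rule. The term $z\,s(\theta)$ can in turn be controlled by the same quantile.

**Theorem 2.** *Under Assumptions 1 and 2, for all $\alpha,\epsilon\in(0,1)$ and $\kappa\in(0,1]$, with probability at least $1-C_\epsilon\alpha^{\kappa^2-\epsilon}-\tau$,*
$$r(\theta)+(1-\kappa)\Delta(\theta)\le(1+\sqrt2+\kappa+\epsilon)\,q_\alpha(\theta)+C_\epsilon\rho_\alpha(\theta)\qquad\text{for all }\theta\in\Theta.$$

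The case $\kappa=1$ compares the true excess risk with its credible limit.

**Corollary 1.** *Under Assumptions 1 and 2, with probability at least $1-C_\epsilon\alpha^{1-\epsilon}-\tau$,*
$$r(\theta)\le(2+\sqrt2+\epsilon)\,q_\alpha(\theta)+C_\epsilon\rho_\alpha(\theta)\qquad\text{for all }\theta\in\Theta.\tag{2}$$

**Corollary 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\theta_0=\theta^*$ is a pseudo-true parameter, then with probability at least $1-C_\epsilon\alpha^{1-\epsilon}-\tau$,*
$$\sum_{i=1}^n\{\ell(x_i,\hat\theta)-\ell(x_i,\theta^*)\}\le(1+\sqrt2+\epsilon)\,q_\alpha(\hat\theta)+z\,s(\hat\theta)+C_\epsilon\rho_\alpha(\hat\theta).\tag{3}$$

*(ii) Let $\theta_0$ maximize the expected objective, so that $r\ge0$. Let $K>1+\sqrt2$ and $\kappa_K=(K-1-\sqrt2)/(K+1)$. Then with probability at least $1-C_{K,\epsilon}\alpha^{\kappa_K^2-\epsilon}-\tau$,*
$$L(\hat\theta)-L(\theta_0)\le Kq_\alpha(\hat\theta)+C_{K,\epsilon}\rho_\alpha(\hat\theta).\tag{4}$$

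*Proof.* The left side of (3) is at most $Z(\hat\theta)$, so (i) follows from Theorem 1. For (ii), apply Theorem 2 at $\hat\theta$, with $\kappa$ slightly below $\kappa_K$ and a smaller $\epsilon$. Then use $(1+\sqrt2+\kappa_K)/(1-\kappa_K)=K$. ∎

Inverting (3) or (4) gives a confidence region. If $w_0=0$ and $b$ is constant, (4) gives a likelihood contour that covers each pseudo-true parameter with the stated probability. In (3), a badly chosen prior changes the region but not the guarantee.

**Remark 1.** The threshold adapts to the scale of the problem. Since $\Delta(\hat\theta)\ge0$,
$$D(\hat\theta)\le D(\theta_0)-\sum_i(w_i-1)h_{\hat\theta}(x_i),$$
and the sum has conditional variance $s(\hat\theta)^2$. Hence, if the weighted likelihood ratio statistic $D(\theta_0)$ and $s(\hat\theta)$ are $O_P(c_n)$, then so is $q_\alpha(\hat\theta)$ for fixed $\alpha$. The rate $c_n$ need not be known.

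The proof of Theorem 1 has three parts. A comparison of maxima shows that reweighting acts at least like multiplying the noise by nearly $\sqrt2$, so a typical dataset cannot violate even a weak form of (1). Next, integration by parts for exponential weights shows that deleting observations changes a small posterior probability only slowly. Finally, the entropy method shows that datasets violating (1) are rare. Details are in Appendix A.

### 2.3 Choice of the inflation factor

**Theorem 3.** *Fix $\alpha\in(0,1/2)$. For each of (a)–(d) there is a sequence of finite models, indexed by $n\to\infty$, with the stated property. These models have independent identically distributed data, $w_0=0$ and a unique pseudo-true parameter $\theta_0$. They satisfy Assumption 2 with $G=1$ and a constant $b$. Limits of random variables are in probability.*

*(a) For a data-dependent $\theta^\circ$, we have $r(\theta^\circ)/q_\alpha(\theta^\circ)\to2+\sqrt2$ and $\rho_\alpha/q_\alpha(\theta^\circ)\to0$.*

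*(b) We have $\Delta(\hat\theta)/q_\alpha(\hat\theta)\to1+\sqrt2$ and $\{s(\hat\theta)+\rho_\alpha\}/q_\alpha(\hat\theta)\to0$. Moreover, let $q^B_\alpha$ be the $1-\alpha$ quantile of $L(\hat\theta)-L(\theta)$ when $\theta$ is drawn from the power posterior with a uniform prior and power $\eta_n$. If $\eta_nn^{1/2}/\log n\to\infty$, then $q^B_\alpha/\Delta(\hat\theta)\to0$.*

*(c) For given $K>1+\sqrt2$, the probability that (4) fails tends to $\Phi\{\kappa_K\Phi^{-1}(\alpha)\}$, whatever the constant multiplying $\rho_\alpha$. Here $\Phi$ is the standard normal distribution function.*

*(d) We have $H\to\infty$, $q_\alpha(\hat\theta)=0$ for large $n$, $s(\hat\theta)/\rho_\alpha\to0$ and $\Delta(\hat\theta)/\rho_\alpha\to1/2$.*

By (a) and (b), lowering the factor below $2+\sqrt2$ in (2), or below $1+\sqrt2$ in (1), (3) or (4), can drive the coverage to zero, however small $\alpha$ is. The limit in (c) is $\alpha^{\kappa_K^2+o(1)}$ as $\alpha\to0$, so the exponent in Corollary 2(ii) is exact. By (d), the order of the remainder in (1) and (4) cannot be reduced in general. The proof is in Appendix B.

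## 3 Explicit levels under a Gaussian local limit

The constants $C_\epsilon$ produced by our proof are large. We obtain explicit numbers when the localized objective has a Gaussian limit, with arbitrary drift and covariance.

**Assumption 3** (Gaussian local limit). There are $c_n>0$ such that, for every $\eta>0$, one can find $M$ and nonrandom points $\theta_{n,1},\dots,\theta_{n,M}$ with the following properties.

(i) The vector $\{Z(\theta_{n,k})/c_n\}_k$ converges in distribution to some $N(0,\Sigma)$. The conditional law of $\{\sum_i(w_i-1)h_{\theta_{n,k}}(x_i)/c_n\}_k$ converges weakly, in probability, to the same limit. Also $s(\theta_{n,k})^2/c_n^2\to\Sigma_{kk}$ in probability, and $r(\theta_{n,k})/c_n$ has a finite limit.

(ii) For large $n$, with probability at least $1-\eta$, there is a $k$ for which each of
$$|Z(\hat\theta)-Z(\theta_{n,k})|,\qquad L(\hat\theta)-L(\theta_{n,k}),\qquad \Big\{\sum_i(h_{\hat\theta}-h_{\theta_{n,k}})^2(x_i)\Big\}^{1/2}$$
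is at most $\eta c_n$.

These conditions express finite-dimensional convergence and tightness. They do not require $\hat\theta$ to be asymptotically normal or the bootstrap of $\hat\theta$ to be consistent.

**Theorem 4.** *Under Assumptions 1 and 3, let $R\ge3$ and $\alpha=\Phi(-R)$. For every $\gamma>0$,*
$$\limsup_{n\to\infty}\mathrm{pr}\big\{Z(\hat\theta)>(1+\sqrt2)\,q_\alpha(\hat\theta)+R\,s(\hat\theta)+\gamma c_n\big\}\le\Phi(4/3-R).$$

For $R=3$ the bound is below $0.05$. If $\{q_\alpha(\hat\theta)+s(\hat\theta)\}/c_n$ is bounded away from zero in probability, then $\gamma c_n$ can be dropped after multiplying the other two terms by any constant above one. Taking $\theta_0=\theta^*$, as in (3), then gives an asymptotic 95% region that involves no unknown quantity. The proof is in Appendix C.

## 4 Illustrations

In this section the data are identically distributed and $\alpha$ is fixed.

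### 4.1 Lipschitz models without identifiability

Let $\Theta$ lie in the unit ball of $\mathbb R^d$, and suppose that $|\ell(x,\theta)-\ell(x,\theta')|\le\Gamma(x)\|\theta-\theta'\|$ with $E\,\Gamma^4<\infty$. Take cells of diameter at most $n^{-2}$, and set
$$H=d\log(5n^2),\qquad G=n^{-1/3}\Gamma,\qquad e_j=n^{-2}\Gamma,\qquad b_j=n^{1/3}\Big(\sup_{\Theta_j}\|\theta-\theta_0\|+n^{-1}\Big).$$
Assumption 2 holds once $n^{1/3}\ge E\,\Gamma$, and $\tau\le n^{-1/3}E\,\Gamma^4$. If $d$ is fixed and $\hat\theta-\theta_0=O_P(n^{-1/2})$, the remainder at $\hat\theta$ tends to zero in probability.

If $\Gamma$ is bounded, its bound replaces $n^{1/3}$. Then $\tau=0$ and the remainder is $O(d\log n)$ for every data distribution. This covers, for example, overfitted Gaussian location mixtures with mixing weights bounded below, and neural regression with Lipschitz activations, when the data and the parameters are bounded.

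### 4.2 Discontinuous likelihoods

Suppose that $|h_\theta|\le b$, and that the functions $h_\theta$ are covered by $e^H$ brackets of $L_1$ size $b/n$. Then Assumption 2 holds with $G=1$. For a regression with one jump, bounded responses and parameters, and a bounded covariate density, we have $H=O(\log n)$.

When the true regression function is smooth, the estimated jump location has cube root asymptotics under the conditions of Banerjee and McKeague (2007). The log likelihood ratio then fluctuates on the scale $n^{1/3}$, compared with which the remainder is negligible.

## 5 Limitations

Uniform protection is costly in easy problems. In the limit of a regular, correctly specified model, the region of Theorem 4 is a ball of standardized radius
$$R+\{R^2+(1+\sqrt2)\chi^2_{d,1-\alpha}\}^{1/2}.$$
Its ratio to the Wald radius tends to $(1+\sqrt2)^{1/2}\approx1.55$ as $d\to\infty$. For $d=1$ and 95% coverage the ratio is about $4.5$.

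Our finite-sample bounds give the correct power of $\alpha$ up to $\epsilon$, but not the level $\alpha$ itself. They concern the posterior distribution of excess risk, and we make no claim about percentile intervals or highest density sets for $\theta$. Finally, $q_\alpha$ is defined through global maximization. An optimizer that stops at local maxima underestimates it.

## Appendix A. Proofs of the results in Section 2.2

### A.1 Summary and notation

We first treat a finite family of bounded functions and then pass to brackets. Throughout, $C$ denotes absolute constants, and $\delta>0$ is below a sufficiently small absolute constant. We assume $z\ge\delta^{-2}$. Since $\delta$ will depend on $\epsilon$ only, the remaining values of $\alpha$ are covered by enlarging $C_\epsilon$. Put
$$A=H+z^2,\qquad\lambda=(1-\delta)\sqrt2,\qquad K_\delta=\frac{1+\delta}{\lambda-1}.$$
Then $\lambda-1\ge0.3$ and $2\le K_\delta\le3$, and $K_\delta\to1+\sqrt2$ as $\delta\to0$.

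Take functions $h_1,\dots,h_M$ with $M\le e^H$ and $|h_j|\le b_j$, and real constants $a_j$. Let $L_j^w=\sum_iw_ih_j(x_i)+a_j$, and let $L_j$ be its value at unit weights. Define
$$Z_j=L_j-EL_j,\qquad W_j=L_j^w-EL_j,\qquad D_j=\max_kL_k^w-L_j^w,\qquad s_j^2=\sum_ih_j(x_i)^2,$$
$$B_j=\delta^{-5}b_jA,\qquad\sigma_j^2=Es_j^2+B_j^2/z^2,\qquad\hat\sigma_j=\max(\sigma_j,s_j).$$
By construction,
$$B_j\le z\sigma_j,\qquad b_j/\sigma_j\le\eta:=\delta^5z/A.\tag{5}$$

**Proposition 1.** *The probability that there exist $j$ and $q_0\ge0$ with*
$$\mathrm{pr}_w(D_j>q_0)\le2\alpha,\qquad Z_j>K_\delta q_0+zs_j+B_j\tag{6}$$
*is at most $2e^{-z^2}+\exp\{-(1-C\delta)z^2/2\}$.*

For a statistic $u$, let $u^{-i}$ be its value when the vector $\{h_k(x_i)\}_k$ is replaced by zero and all deterministic constants are kept. We use Theorems 3.1 and 6.6 of Boucheron et al. (2013). For a function $u$ of independent variables, and any $u^{-i}$ not depending on the $i$th variable, they state that
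$$\mathrm{var}(u)\le\sum_iE(u-u^{-i})^2,\qquad \mathrm{Ent}(e^{tu})\le\sum_iE\big[e^{tu}\phi\{-t(u-u^{-i})\}\big].\tag{7}$$
Here $\phi(x)=e^x-x-1$ and $\mathrm{Ent}(Y)=E(Y\log Y)-EY\log EY$.

Call a bounded function $u$ of the data *stable* if, for all data,
$$\max_i|u-u^{-i}|\le2\delta^2z/A,\qquad\sum_i(u-u^{-i})^2\le1+C\delta.\tag{8}$$
For such $u$, the first part of (7) gives $\mathrm{var}(u)\le2$. Since $\phi(x)\le e^{|x|}x^2/2$, the second part shows that $t^{-1}\log Ee^{tu}$ has derivative at most $(1+C\delta)/2$ on $(0,z]$. Therefore
$$\log Ee^{z(u-Eu)}\le(1+C\delta)z^2/2.\tag{9}$$

### A.2 Auxiliary results

For $T\ne0$ let $S_T(y)=T\log\sum_ke^{y_k/T}$. Its gradient $\gamma(y)$ is a probability vector.

**Lemma 1.** *Let $\|\xi\|_\infty\le c|T|$ and $\gamma=\gamma(y)$. Then*
$$|S_T(y+\xi)-S_T(y)|^2\le\min\Big\{\|\xi\|_\infty^2,\ e^{2c}\sum_k\gamma_k\xi_k^2\Big\}.$$
*If $T>0$, then $S_T(y+\xi)-S_T(y)-\gamma^{\mathsf T}\xi$ lies between $e^{-2c}$ and $e^{2c}$ times $\mathrm{var}_\gamma(\xi)/(2T)$, where $\mathrm{var}_\gamma(\xi)=\min_m\sum_k\gamma_k(\xi_k-m)^2$.*

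*Proof.* Along the segment from $y$ to $y+\xi$, each weight stays within a factor $e^{2c}$ of $\gamma_k$. The first derivative along the segment is the weighted mean of $\xi$. The second is the weighted variance divided by $T$. Apply Taylor's theorem. ∎

The next proof uses Lindeberg replacement on a smoothed maximum, as in Chatterjee (2005) and Chernozhukov et al. (2013). Giving up a factor $1-\delta$ in the noise level removes the third-order error entirely.

**Lemma 2.** *For any real constants $\mu_k$,*
$$\mathrm{pr}\Big\{\max_k(\mu_k+W_k)\le\max_k(\mu_k+\lambda Z_k-\delta z\sigma_k)\Big\}\le1/4.$$

*Proof.* Let $T=\delta^2z/A$ and $g_i=\{h_k(x_i)/\sigma_k\}_k$, so that $\|g_i\|_\infty\le\eta=\delta^3T$. Define
$$N=S_T\big[\{(\mu_k+W_k-m)/\sigma_k\}_k\big],\qquad N'=S_T\big[\{(\mu_k+\lambda Z_k-m)/\sigma_k\}_k\big].$$
By continuity we can choose the constant $m$ so that $EN=\delta z/2$.

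We first show that $EN'\le EN$. Replace the summands $\lambda(g_i-Eg_i)$ by $w_ig_i-Eg_i$ one at a time, conditioning on all the other summands. Both versions are centred, so the linear terms in Lemma 1 have mean zero. Write $V=E\,\mathrm{var}_\gamma(g_i-Eg_i)$. The expected second-order term of the first version is at most $\lambda^2e^{6\delta^3}V/(2T)$.

Since $\mathrm{var}_\gamma$ is a nonnegative quadratic form, $E\{\mathrm{var}_\gamma(w_ig_i-Eg_i)\mid w_i\}\ge w_i^2V$. The corresponding term of the second version is thus at least
$$E\{w_i^2e^{-2\delta^3(w_i+1)}\}\frac V{2T}\ge2e^{-8\delta^3}\frac V{2T}\ge\lambda^2e^{6\delta^3}\frac V{2T}.$$
No replacement decreases the expectation, so $EN'\le EN$.

We next bound the variances. Let $\gamma$ and $\gamma^{-i}$ now be the weights at the arguments of $N$ and $N^{-i}$. Lemma 1 and its proof give
$$(N-N^{-i})^2\le w_i^2e^{2\delta^3w_i}\sum_k\gamma_k^{-i}g_{ik}^2,\qquad\gamma_k\ge e^{-2\delta^3w_i}\gamma_k^{-i}.$$
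As $w_i$ is independent of $(\gamma^{-i},g_i)$, we get $E(N-N^{-i})^2\le3E\sum_k\gamma_kg_{ik}^2$. By (7), $\mathrm{var}(N)\le3E\max_ks_k^2/\sigma_k^2$. The same bound holds for $N'$, with $\lambda$ in place of $w_i$ in the argument.

Each $s_k^2/\sigma_k^2$ is a sum of independent terms in $[0,\eta^2]$ and has mean at most one. Hence $E\exp\{s_k^2/(\eta\sigma_k)^2\}\le\exp\{(e-1)/\eta^2\}$, and
$$E\max_ks_k^2/\sigma_k^2\le e-1+\eta^2H\le3.$$
Both variances are therefore at most $9$.

By Chebyshev's inequality, $N>\delta z/4$ and $N'<\delta z$ hold together with probability at least $1-180/(\delta z)^2\ge3/4$. Since $T\log M\le\delta z/4$, the first inequality gives $\max_k(\mu_k+W_k)>m$. The second gives $\max_k(\mu_k+\lambda Z_k-\delta z\sigma_k)<m$. ∎

The last lemma is an analogue, for exponential weights, of the reverse gradient inequalities for Gaussian smoothing (Bakry and Ledoux, 1996).

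**Lemma 3.** *Let $\varphi:[0,\infty)^n\to(0,1]$ be such that $\log\varphi$ is continuous and piecewise affine. Suppose that its gradient $g(w)$ takes at most $e^A$ values, each satisfying $\|g\|_\infty\le\omega:=\delta^3z^2/A$. Let $p=E\varphi(w)$, and let $p^{-i}$ be the same expectation with $w_i$ set to zero. Then*
$$y=\{2\log(1/p)+\delta^2z^2\}^{1/2},$$
*together with the values $y^{-i}$ defined in the same way from $p^{-i}$, satisfies (8).*

*Proof.* Let $\nu$ have density $\varphi/p$ with respect to the law of $w$, and put $d_i=1-p^{-i}/p$. Integration by parts in $w_i$ gives
$$d_i=E_\nu g_i,\qquad E_\nu(w_i-1)=E_\nu(w_ig_i).$$
Thus $|d_i|\le\omega$ and
$$\|d\|^2=E_\nu\sum_id_i(w_i-1)-E_\nu\sum_id_ig_i(w_i-1).\tag{10}$$
Put $k=\log(1/p)$. Since $\varphi\le1$, Jensen's inequality gives $E_\nu Y\le k+\log Ee^Y$. We also have $\log Ee^{t(w_i-1)}\le t^2/\{2(1-|t|)\}$ for $|t|<1$. The first term of (10) is therefore at most $k+\|d\|^2/\{2(1-\omega)\}$.

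For the second term, take
$$Y=\delta\omega^{-2}\max_g\Big\{-\sum_id_ig_i(w_i-1)\Big\},$$
where the maximum is over the possible gradients. All coefficients of the $w_i-1$ are at most $\delta$ in absolute value, so $\log Ee^Y\le A+\delta^2\|d\|^2/\omega^2$. The second term of (10), including its sign, is thus at most $(\omega^2/\delta)(k+A)+\delta\|d\|^2$.

Now $\omega^2/\delta\le\delta^5$ and $\omega^2A/\delta\le\delta^5z^2$. Rearranging (10) gives $\|d\|^2\le(1+C\delta)y^2$.

Finally, $y-y^{-i}=2\log(1-d_i)/(y+y^{-i})$, and both $y$ and $y^{-i}$ are at least $\delta z$. This gives $|y-y^{-i}|\le2\delta^2z/A\le\delta y$. Substituting back, $|y-y^{-i}|\le(1+C\delta)|d_i|/y$, and (8) follows. ∎

### A.3 Proof of Proposition 1

**A stable statistic.** Consider the pairs $(j,q)$ with $q\in\{m\delta z\sigma_j:m=1,\dots,\lceil A^{1/2}\rceil\}$. There are at most $e^{2A}$ of them. To each pair we attach two statistics.

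The first, $v_{jq}$, is $(Z_j-K_\delta q)/\hat\sigma_j$ clipped to $[0,z]$. Write $c_i=|h_j(x_i)|/\hat\sigma_j\le\eta$. Deleting observation $i$ shifts the unclipped ratio by $\pm c_i$ and then multiplies it by a factor in $[1,1+c_i^2]$. Hence
$$|v_{jq}-v_{jq}^{-i}|\le c_i+zc_i^2\le(1+\delta)c_i.$$
Since $\sum_ic_i^2\le1$, the statistic $v_{jq}$ is stable.

For the second, put
$$N_{jq}=\max_k\frac{L_k^w-L_j^w-q}{\delta(q+B_k)},\qquad\varphi_{jq}=\exp\Big\{\frac{z^2}2\min(N_{jq}-1,0)\Big\},\qquad p_{jq}=E_w\varphi_{jq},$$
and let $y_{jq}=\{2\log(1/p_{jq})+\delta^2z^2\}^{1/2}$. This is bounded, because $N_{jq}\ge-1/\delta$.

The gradient of $\log\varphi_{jq}$ in $w$ takes at most $M+1$ values. By (5) we have $q\ge\delta B_j$, so the coordinates of the gradient are bounded by
$$\frac{z^2}{2\delta}\Big(\frac{b_k}{B_k}+\frac{b_j}q\Big)\le\frac{\delta^3z^2}A.$$
Deleting observation $i$ has the same effect on $\varphi_{jq}$ as setting $w_i=0$. By Lemma 3, $y_{jq}$ is stable.

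With $T=\delta z/A$, define
$$U=\max_{j,q}\min(v_{jq},y_{jq}),\qquad u=S_T\big[\{S_{-T}(v_{jq},y_{jq})\}_{j,q}\big].$$
Then $|u-U|\le2\delta z$. The weights $\gamma$ in Lemma 1 do not depend on $i$, so two applications of that lemma with $c=2\delta$ show that $u$ is stable.

**The statistic is typically small.** Suppose that $U\ge10\delta z$. Then some pair satisfies
$$Z_j\ge K_\delta q+10\delta z\hat\sigma_j,\qquad\mathrm{pr}_w(N_{jq}\ge1)\le p_{jq}\le1/4.$$
By Chebyshev's inequality, $\mathrm{pr}_w(L_j^w>L_j+2s_j)\le1/4$. So with conditional probability at least $1/2$, both $N_{jq}<1$ and $L_j^w\le L_j+2s_j$ hold. On that event, with $\mu_k=EL_k-\delta B_k$,
$$\begin{aligned}\max_k(\mu_k+W_k)&\le\mu_j+\delta B_j+Z_j+2s_j+(\lambda-1)K_\delta q\\&\le\mu_j+\lambda Z_j+\{\delta z+2-10(\lambda-1)\delta z\}\hat\sigma_j\\&\le\mu_j+\lambda Z_j-\delta z\sigma_j.\end{aligned}$$
Lemma 2 now gives $\mathrm{pr}(U\ge10\delta z)\le1/2$. Since $\mathrm{var}(u)\le2$, we conclude that $Eu\le12\delta z+2\le13\delta z$.

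**A violation makes it large.** We apply Bernstein's inequality to $Z_j$, and the sub-Gaussian lower tail bound for sums of nonnegative variables to $s_j^2$. Outside an event of probability $2Me^{-A}\le2e^{-z^2}$, every $j$ satisfies
$$Z_j\le(2A)^{1/2}\sigma_j+b_jA\le2A^{1/2}\sigma_j,\qquad s_j^2\ge Es_j^2-(2A)^{1/2}b_j\sigma_j\ge Es_j^2-\delta\sigma_j^2.$$
The second bound implies $zs_j+B_j\ge(1-\delta)z\hat\sigma_j$.

Suppose that (6) also holds. Then $q_0\le A^{1/2}\sigma_j$, so there is a grid point $q\in[q_0,q_0+\delta z\sigma_j]$. For this pair $v_{jq}\ge(1-4\delta)z$. Moreover $\varphi_{jq}\le\alpha$ on $\{D_j\le q\}$, so $p_{jq}\le3\alpha$ and $y_{jq}\ge z$.

Thus $u\ge(1-6\delta)z\ge Eu+(1-19\delta)z$. By (9) and Markov's inequality, this has probability at most $\exp\{-(1-C\delta)z^2/2\}$. ∎

### A.4 Proof of Theorem 1

We may assume that $\tau\le1$ and $e_j\le2b_jG$. Choose $\theta_j\in\Theta_j$ such that $a_j=w_0\log\pi(\theta_j)$ is within $b_j$ of the supremum of $w_0\log\pi$ over the cell. Put $h_j=h_{\theta_j}1\{G\le1\}$.

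The event $\max_iG(x_i)\le1$ has probability at least $1-\tau$. Also
$$E\exp\Big[\sum_ie_j(x_i)1\{G(x_i)\le1\}/(2b_j)\Big]\le e^{(e-1)H/2}.$$
Hence, outside a further event of probability $e^{-z^2}$, we have $\sum_ie_j(x_i)\le4b_jA$ for all $j$.

For such data, $E_w\exp\{\sum_iw_ie_j(x_i)/(4b_j)\}\le e^{2A}$. So $\sum_iw_ie_j(x_i)\le12b_jA$ with conditional probability at least $1-\alpha$. For every $\theta\in\Theta_j$ we have $D_j\le D(\theta)+\sum_iw_ie_j(x_i)+b_j$, and therefore
$$\mathrm{pr}_w\{D_j>q_\alpha(\theta)+13b_jA\}\le2\alpha.$$
In addition,
$$|Z(\theta)-Z_j|\le b_j(4A+H+\tau)\le6b_jA,\qquad zs_j\le z\,s(\theta)+z(8A)^{1/2}b_j\le z\,s(\theta)+3b_jA.$$
Apply Proposition 1 with $q_0=q_\alpha(\theta)+13b_jA$. With probability at least $1-\tau-3\alpha^2-\alpha^{1-C\delta}$,
$$Z(\theta)\le K_\delta q_\alpha(\theta)+z\,s(\theta)+(\delta^{-5}+48)\,b(\theta)A\qquad\text{for all }\theta.$$
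Since $b(\theta)A\le2\rho_\alpha(\theta)$, choosing $\delta$ small in terms of $\epsilon$ completes the proof. ∎

### A.5 Proof of Theorem 2

The event just constructed includes $\max_iG(x_i)\le1$. We claim that on it, for every $\theta$,
$$(1-5\delta)z\,s(\theta)\le q_\alpha(\theta)+\Delta(\theta)+2b(\theta)z^2/\delta.\tag{11}$$
We drop $\theta$ from the notation. If $s=0$, then $D\ge-\Delta$ and (11) is clear. Otherwise
$$D\ge L_w(\theta_0)-L_w(\theta)=-\Delta+s\xi,\qquad\xi=\sum_ic_i(w_i-1),\qquad c_i=-h_\theta(x_i)/s.$$
If $s<bz/\delta$, Chebyshev's inequality gives $q_\alpha+\Delta\ge-2s$, which implies (11).

If $s\ge bz/\delta$, then $|zc_i|\le\delta$. Tilt the weights by $e^{t\xi}$ with $t=(1-3\delta)z$, so that they become independent exponentials with rates $1-tc_i$. Under the tilted law, $\xi$ has mean at least $(1-4\delta)z$ and variance at most $2$. The Kullback–Leibler divergence of this law from the original one is
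$$\sum_i\Big\{\frac{tc_i}{1-tc_i}+\log(1-tc_i)\Big\}\le\frac{t^2}{2(1-\delta)^2}\le\frac{(1-3\delta)z^2}2.$$
With tilted probability at least $1/2$, $\xi$ is within $2$ of its tilted mean. On that event the log density ratio exceeds the divergence by at most $2z$. Hence
$$\mathrm{pr}_w\{\xi\ge(1-5\delta)z\}\ge\tfrac12\exp\{-(1-3\delta)z^2/2-2z\}>\alpha,$$
which proves (11).

Now apply Theorem 1 with $\delta$ in place of $\epsilon$, at the level $\alpha'=\exp\{-\kappa^2(1-5\delta)^2z^2/2\}\ge\alpha$. Using $q_{\alpha'}\le q_\alpha$ and (11), we obtain
$$r+\Delta\le(1+\sqrt2+\delta)q_\alpha+\kappa(q_\alpha+\Delta)+C_\delta\rho_\alpha$$
for all $\theta$, with probability at least $1-C_\delta\alpha^{\kappa^2-11\delta}-\tau$. Take $\delta\le\epsilon/11$. ∎

## Appendix B. Proof of Theorem 3

Any family with $|h_\theta|\le b$ and $h_{\theta_0}=0$ on a finite sample space arises from a misspecified model. Indeed, if $p^*$ is the true mass function, set $f(x|\theta)=p^*(x)e^{h_\theta(x)-b}/2$ and put the remaining mass on one extra point.

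**Parts (a)–(c).** Let $x=(\xi_0,\dots,\xi_d)$ consist of independent random signs, with $d=\lceil\log n\rceil$. Take $\Theta=\{0\}\cup\{-1,1\}^d$ and $\theta_0=0$. For constants $c,\beta\ge0$ and $\theta\ne0$, let
$$h_\theta(x)=c\xi_0+\frac1{\mu d}\sum_{k=1}^d\theta_k\xi_k-\frac\beta{n^{1/2}}-\frac1n,\qquad\mu=E|N(0,1)|.$$
Then $r(\theta)=\beta n^{1/2}+1$. With singleton cells, $\rho_\alpha=O(\log n)$. Let $\theta^\circ$ maximize $L$ over the cube, and put
$$X=n^{-1/2}\sum_i\xi_{i0},\qquad X'=n^{-1/2}\sum_i(w_i-1)\xi_{i0}.$$

We have $n^{-1}\sum_iw_i^2\to2$. The central limit theorem in $i$ and Chebyshev's inequality in $k$, both applied given the weights, show that in probability
$$\frac1d\sum_k\Big|n^{-1/2}\sum_i\xi_{ik}\Big|\to\mu,\qquad\frac1d\sum_k\Big|n^{-1/2}\sum_iw_i\xi_{ik}\Big|\to\sqrt2\,\mu.$$
Since $d^2/n\to0$, the sample second moment matrix of the signs differs from the identity by $o_P(1)$ in Frobenius norm. So the term $(\mu d)^{-1}\sum_k\theta_k\xi_k$ has empirical mean square $O_P(1/d)$, uniformly in $\theta$. It follows that
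$$n^{-1/2}s(\theta^\circ)\to c,\qquad n^{-1/2}\sum_i(w_i-1)h_{\theta^\circ}(x_i)=cX'+o_P(1).$$
Combining these facts,
$$n^{-1/2}\Delta(\theta^\circ)=Y+o_P(1),\qquad n^{-1/2}D(\theta^\circ)=\max(\sqrt2-1,\,-Y-cX')+o_P(1),$$
where $Y=1-\beta+cX$.

Given the data, $X'$ is asymptotically standard normal. The limiting conditional law has a continuous quantile function, so with $\zeta=\Phi^{-1}(1-\alpha)$,
$$n^{-1/2}q_\alpha(\theta^\circ)=\max(\sqrt2-1,\,c\zeta-Y)+o_P(1).$$
Also $\hat\theta=\theta^\circ$ when $\Delta(\theta^\circ)>0$, and $\Delta(\hat\theta)=0$ otherwise.

For (a), take $c=0$ and $\beta=\sqrt2$. The ratio tends to $\sqrt2/(\sqrt2-1)=2+\sqrt2$.

For (b), take $c=\beta=0$. The ratio tends to $1/(\sqrt2-1)=1+\sqrt2$. The power posterior gives mass at most $\alpha$ to the set where $L(\hat\theta)-L(\theta)>\eta_n^{-1}\log(|\Theta|/\alpha)$. Hence $q_\alpha^B=O(\eta_n^{-1}\log n)=o(n^{1/2})$.

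For (c), take $\beta=0$ and $c=(K+1)(\sqrt2-1)/\zeta$. The inequality $Y>K\max(\sqrt2-1,c\zeta-Y)$ is then equivalent to $Y>K(\sqrt2-1)$, that is, to $X>\kappa_K\zeta$. Its probability tends to $\Phi(-\kappa_K\zeta)$.

**Part (d).** Let $m\to\infty$ with $m\le n$. Let $x=0$ with probability $1-m/n$, and otherwise let $x$ be uniform on $\{1,\dots,n^4\}$. Let $\Theta$ consist of the subsets of $\{1,\dots,n^4\}$ with at most $n$ elements, with $\theta_0=\emptyset$ and
$$h_\theta(x)=1\{x\in\theta\}-2|\theta|n^{-4}1\{x\ne0\}.$$
Then $Eh_\theta<0$ for $\theta\ne\emptyset$. Assumption 2 holds with a single cell, $b=1$ and $H=2m$.

The maximizer $\hat\theta$ is the set of observed nonzero values. It also maximizes $L_w$ when $\min_iw_i>2n^{-4}\sum_iw_i$, an event of probability at least $1-2n^{-2}$. So $q_\alpha(\hat\theta)=0$ for large $n$.

If $N$ observations are nonzero, then $N-1\le\Delta(\hat\theta)\le N$ and $s(\hat\theta)\le N^{1/2}$. Since $N/m\to1$ in probability, the claim follows. ∎

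## Appendix C. Proof of Theorem 4

**Lemma 4.** *Let $\xi,\xi'$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^M$, let $\mu\in\mathbb R^M$, and let $R\ge2.9$. Let $q_j$ be the $\Phi(R)$ quantile, given $\xi$, of $\max_k(\mu+\xi+\xi')_k-(\mu+\xi+\xi')_j$. Then*
$$\mathrm{pr}\big\{\xi_j>(1+\sqrt2)q_j+R\,\Sigma_{jj}^{1/2}\text{ for some }j\big\}\le\Phi(4/3-R).$$

*Proof.* Write $\xi_k=f_k^{\mathsf T}y$ and $\xi'_k=f_k^{\mathsf T}y'$, with $y,y'$ independent standard Gaussian vectors. Put $F(y)=\max_k(\mu_k+f_k^{\mathsf T}y)$ and $a=\sqrt2-1$. The pair $(y+y',\sqrt2\,y)$ is exchangeable, so
$$\mathrm{pr}\{F(y+y')<F(\sqrt2\,y)\}\le1/2.\tag{12}$$

Let $\mathcal B$ be the set of $y$ for which the event in the lemma occurs. Take $y_0\in\mathcal B$, with its index $j$ and quantile $q_j$. Necessarily $f_j\ne0$. If $\|y-y_0\|=t$, then
$$a f_j^{\mathsf T}y>q_j+a(R-t)\|f_j\|.$$
By the Neyman–Pearson lemma, a translation of length $t$ lowers a Gaussian probability $\Phi(R)$ to no less than $\Phi(R-t)$. Hence, with probability at least $\Phi(R-t)$ over $y'$,
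$$F(y+y')\le\mu_j+f_j^{\mathsf T}(y+y')+q_j.$$
If also $f_j^{\mathsf T}y'\le a(R-t)\|f_j\|$, then $F(y+y')<\mu_j+\sqrt2f_j^{\mathsf T}y\le F(\sqrt2\,y)$. Writing $\psi(x)=\Phi(ax)-\Phi(-x)$, we deduce from (12) that
$$E\,\psi\{R-\mathrm{dist}(y,\mathcal B)\}\le1/2.$$

Suppose that $\mathrm{pr}(y\in\mathcal B)>\Phi(4/3-R)$. The Gaussian isoperimetric inequality (Borell, 1975) then gives $\mathrm{pr}\{\mathrm{dist}(y,\mathcal B)\le t\}\ge\Phi(4/3-R+t)$ for $t\ge0$. So $R-\mathrm{dist}(y,\mathcal B)$ stochastically dominates $\min(R,X)$, where $X\sim N(4/3,1)$. As $\psi$ is increasing and at most one,
$$\frac12\ge\Phi\Big\{\frac{4a}{3(1+a^2)^{1/2}}\Big\}-\Phi\Big(-\frac4{3\sqrt2}\Big)-\{1-\psi(R)\}\,\mathrm{pr}(X>R)>0.52-0.01.$$
This is a contradiction. ∎

To prove Theorem 4, fix $R'\in[2.9,R)$. Take $\eta<\Phi(-R')-\Phi(-R)$ and the points given by Assumption 3. Let $q_{n,k}$ be the conditional $\Phi(R')$ quantile of $\max_lL_w(\theta_{n,l})-L_w(\theta_{n,k})$.

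On the event in Assumption 3(ii), Chebyshev's inequality gives
$$\mathrm{pr}_w\{L_w(\hat\theta)-L_w(\theta_{n,k})>2\eta^{1/2}c_n\}\le\eta.$$
Hence $q_{n,k}\le q_\alpha(\hat\theta)+2\eta^{1/2}c_n$. If $\eta$ is small enough in terms of $\gamma$ and $R$, the event in Theorem 4 then implies
$$Z(\theta_{n,k})\ge(1+\sqrt2)q_{n,k}+R's(\theta_{n,k})+\gamma c_n/2\qquad\text{for some }k.$$

A continuous real function of a Gaussian vector has connected support, so its quantiles are unique. By Assumption 3(i) and the continuous mapping theorem, the variables $c_n^{-1}\{Z(\theta_{n,k}),q_{n,k},s(\theta_{n,k})\}_k$ therefore converge jointly to their counterparts in Lemma 4, with $\mu_k=-\lim r(\theta_{n,k})/c_n$. The portmanteau theorem bounds the upper limit in Theorem 4 by $\Phi(4/3-R')+\eta$. Let $\eta\to0$ and then $R'\to R$. ∎
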